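\documentclass[12pt]{revtex4}

\usepackage{amsmath,amssymb}
\usepackage{algorithmicx, algpseudocode}
\usepackage{hyperref}

\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{The exact limit of geodesic acceleration on the trust-region subproblem of a flat model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}

Geodesic acceleration uses one directional second derivative to approximately minimize the second order model of a sum of squares over a trust region. We determine how much of the optimal decrease of this model can be obtained from more such derivatives. We assume that the Jacobian has full column rank, that the extrinsic curvature vanishes, and that the acceleration ratio is at most $\alpha<1$ in every direction. Let $N$ be the number of parameters and $\chi$ the condition number of the Jacobian. Iterating the geodesic correction, with $O(\log 2\chi)$ directional derivatives in all, guarantees any fixed fraction below the root $\eta$ of
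\[ (1+\eta)^2(\eta+\alpha^2)=4. \]
No method, even a randomized one, guarantees a fixed fraction above $\eta$ with $o(N)$ of them. For the recommended value $\alpha=0.75$ the limit is $\eta\approx0.747$. With $q$ directional derivatives and $N\geq4q+6$, the best fraction is $\min\{1,(\chi\alpha^{q+1})^{-2/(2q+3)}\}$ up to absolute constants, and for $q=1$ geodesic acceleration with suitable damping attains it. Finally, for fixed $\chi$, a fixed fraction close enough to one costs $\Theta(N)$ directional derivatives if $\alpha\leq1/2$ and $\Theta(N^2)$ if $\alpha>1/2$.

\end{abstract}
\maketitle

\section{Introduction}
\label{sec:introduction}

This paper concerns the choice of a step when minimizing a cost $C(\theta)=\frac12|r(\theta)|^2$ with residuals $r:\mathbf{R}^N\rightarrow\mathbf{R}^M$. Let $r$, $J$ and $K$ denote the residuals and their first and second derivatives at the current parameters. Scale the parameters so that the trust region is the unit ball. Expanding the residuals to second order leads to the subproblem
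\begin{equation}
  \label{eq:sub}
  G^*=\max_{|\delta|\leq1}G(\delta),\qquad
  G(\delta)=\tfrac12|r|^2-\tfrac12\left|r+J\delta+\tfrac12K(\delta,\delta)\right|^2 .
\end{equation}
When $K=0$ its solution is the Levenberg-Marquardt step $\delta_1=-(J^TJ+\lambda)^{-1}J^Tr$, for a suitable $\lambda\geq0$\cite{More1978}.

The whole array $K$ is usually too expensive to compute. Geodesic acceleration\cite{Transtrum2010,Transtrum2011} uses just one of its values, adding to $\delta_1$ the correction
\begin{equation}
  \label{eq:accel}
  \delta_2=-\tfrac12(J^TJ+\lambda)^{-1}J^TK(\delta_1,\delta_1).
\end{equation}
This costs about one evaluation of the residuals, whereas a Jacobian costs about $N$. Transtrum and Sethna\cite{Transtrum2012} derive Eq.~(\ref{eq:accel}) as an approximate solution of Eq.~(\ref{eq:sub}), discarding one term on the grounds of small curvature. They accept a step only if it passes the ratio test $2|\delta_2|\leq\alpha|\delta_1|$, for which they recommend $\alpha\approx0.75$. They also remark that an accurate solution of the subproblem would be expensive. Their analysis leaves open how much the approximation gives up, and what it would cost to do better.

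We answer these questions in the case most favorable to the method, where the model manifold has no extrinsic curvature at the current point and the ratio test, with $\alpha<1$, is passed whatever the data. In section \ref{sec:formulation} we make this precise and describe an iteration whose first two terms are $\delta_1$ and $\delta_1+\delta_2$. In section \ref{sec:fraction} we show that its limit obtains an explicit fraction $\eta(\alpha)$ of $G^*$, and that guaranteeing any larger fraction takes a number of directional derivatives proportional to $N$. In section \ref{sec:finite} we show that each truncation of the iteration is optimal for its cost, up to an absolute constant, when $N$ is large enough. In section \ref{sec:accurate} we show that the cost of an accurate solution jumps from order $N$ to order $N^2$ at $\alpha=1/2$. Section \ref{sec:relation} discusses the assumptions and earlier work. All of the results concern a single step.

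\section{Formulation}
\label{sec:formulation}

We call $(r,J,K)$ \emph{admissible} if $J$ has full column rank and condition number at most $\chi$, the gradient $J^Tr$ is nonzero, and
\begin{equation}
  \label{eq:flat}
  K=J\Gamma,\qquad |\Gamma(u,u)|\leq\alpha|u|^2\quad\textrm{for all }u,
\end{equation}
where $\Gamma$ is a symmetric bilinear map into $\mathbf{R}^N$. Throughout, $0<\alpha<1$ and $\chi\geq1$. The first condition in Eq.~(\ref{eq:flat}) says that $K$ has no component normal to the model manifold. Given the first, the second says that the ratio test holds for all data. Indeed, $(J^TJ+\lambda)^{-1}J^TJ$ has norm at most one, so Eq.~(\ref{eq:flat}) implies the test whenever $|\delta_1|\leq1$. Conversely, $r=-Ju$ with $|u|=1$ gives $\lambda=0$, $\delta_1=u$ and $2|\delta_2|=|\Gamma(u,u)|$.

A \emph{method} is given $r$, $J$, $\alpha$ and $\chi$. It makes at most $q$ adaptive \emph{queries}, each of which returns the vector $K(u,v)$ for a pair $u,v$ of its choice, and it then outputs a step with $|\delta|\leq1$. It may be randomized, and its arithmetic is exact and free. When the residuals are quadratic, one query suffices to evaluate them at any point, or to multiply the Jacobian at any point by a vector. The method \emph{guarantees the fraction} $\rho$ if
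\[ \E\max\{G(\delta),0\}\geq\rho\,G^* \]
on every admissible instance with $N$ parameters. Uphill steps are therefore not penalized. We write $\Phi_N(q,\chi,\alpha)$ for the supremum of the fractions that can be guaranteed. To bound $\Phi_N$ from above we will draw an instance at random and fix the method's own random choices.

Multiplying the residuals by a constant, we may assume that the eigenvalues of $H=J^TJ$ lie in $[1,\chi^2]$. Let $y=-H^{-1}J^Tr$ be the Gauss-Newton step. Then $G(\delta)=f(\varphi(\delta))$, where
\[ \varphi(\delta)=\delta+\tfrac12\Gamma(\delta,\delta),\qquad f(x)=\ip{Hy}{x}-\tfrac12|Jx|^2 . \]
The function $f$ is concave and vanishes at the origin, so $f(sx)\geq sf(x)$ for $0\leq s\leq1$. Its gradient is $\nabla f(x)=H(y-x)$, and
\begin{equation}
  \label{eq:identities}
  f(x)=\ip{\nabla f(x)}{x}+\tfrac12|Jx|^2,\qquad
  f(x+\zeta)=f(x)+\ip{\nabla f(x)}{\zeta}-\tfrac12|J\zeta|^2 .
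\end{equation}
For a unit vector $e$, the symmetric form $\ip{e}{\Gamma(\cdot,\cdot)}$ has norm at most $\alpha$. Hence $|\Gamma(u,v)|\leq\alpha|u||v|$, and
\begin{equation}
  \label{eq:lip}
  \left|\tfrac12\Gamma(u,u)-\tfrac12\Gamma(v,v)\right|=\tfrac12|\Gamma(u+v,u-v)|\leq\alpha\max(|u|,|v|)\,|u-v| .
\end{equation}

Let $\Omega$ be the image of the unit ball under $\varphi$. It lies in the ball of radius $3/2$. It contains the ball of radius $1/2$, because for $|x|\leq1/2$ the map $z\mapsto x-\frac12\Gamma(z,z)$ is a contraction of the unit ball into itself. Writing $f_1=\max_{|x|\leq1}f(x)$, we obtain
\begin{equation}
  \label{eq:f1}
  0<\tfrac12f_1\leq G^*\leq\tfrac32f_1 .
\end{equation}

We now iterate the geodesic correction at fixed damping. Let $\Pi$ be the projection onto the unit ball and let $B_\lambda=(H+\lambda)^{-1}H$. Set $z_0=0$ and $z_{k+1}=F_\lambda(z_k)$, where
\begin{equation}
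  \label{eq:iter}
  F_\lambda(z)=-(H+\lambda)^{-1}J^T\left(r+\tfrac12K(\Pi z,\Pi z)\right)
  =B_\lambda\left(y-\tfrac12\Gamma(\Pi z,\Pi z)\right).
\end{equation}
Then $z_1=\delta_1$, and $z_2=\delta_1+\delta_2$ if $|\delta_1|\leq1$. Computing $z_{q+1}$ takes $q$ queries, all of the form $K(u,u)$. By Eq.~(\ref{eq:lip}), $F_\lambda$ is a contraction with constant $\alpha$. It has a unique fixed point $z(\lambda)$, which is nonzero because $y\neq0$, and
\begin{equation}
  \label{eq:rate}
  |z_k-z(\lambda)|\leq\alpha^k|z(\lambda)| .
\end{equation}
If $z=z(\lambda)$ lies in the unit ball, the fixed point equation reads
\begin{equation}
  \label{eq:fixed}
  \nabla f(\varphi(z))=\lambda z .
\end{equation}
With $\hat r=r+Jz+\frac12K(z,z)$, this is $J^T\hat r+\lambda z=0$. The true stationarity condition for Eq.~(\ref{eq:sub}) has the additional term $K(z,\cdot)^T\hat r$, whose leading part is the term discarded in reference \cite{Transtrum2012}. Thus $z(\lambda)$ carries the approximation made there to all orders.

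\section{The optimal fraction}
\label{sec:fraction}

Define $\eta=\eta(\alpha)$ as the unique root in $(0,1)$ of
\begin{equation}
  \label{eq:eta}
  (1+\eta)^2(\eta+\alpha^2)=4 .
\end{equation}
For small $\alpha$ we have $\eta=1-\alpha^2/2+O(\alpha^4)$. Also $\eta(1/2)\approx0.881$ and $\eta(3/4)\approx0.747$, and $\eta$ tends to $4^{1/3}-1\approx0.587$ as $\alpha\rightarrow1$. The following algorithm raises the damping until the fixed point enters the trust region.

\textbf{Algorithm 1}

\begin{algorithmic}
\State Given $\tau\in(0,1/4]$
\State Set $\lambda=\max(0,|y|-3/2)$, and let $k$ be least with $\alpha^k\leq\tau/3$
\While{the iterate $z_k$ of Eq.~(\ref{eq:iter}) has $|z_k|>1-\alpha^k$}
   \State Multiply $1+\lambda$ by $1+\tau(1-\alpha)$
\EndWhile
\State Let $k$ be least with $\alpha^k\leq\tau/\chi$, and return $\Pi z_k$
\end{algorithmic}

Both its guarantee and the matching obstruction come from one inequality.

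\textbf{Lemma 1}

Let $A$ be a symmetric bilinear form of norm at most $\alpha$, and let $|e|=1$ and $|d|\leq1$. Then
\begin{equation}
  \label{eq:key}
  \eta\left(\ip{e}{d}+\tfrac12A(d,d)\right)\leq1+\tfrac12A(e,e).
\end{equation}
Equality holds if $|d|=1$, $\ip{e}{d}=(1+\eta)^2/4$ and $A=\alpha\,\mathrm{sign}(\eta dd^T-ee^T)$. Here the sign is applied to the eigenvalues, with $\mathrm{sign}\,0=0$.

\textbf{Proof}

Put $c=\ip{e}{d}$ and $X=\eta dd^T-ee^T$. We must show that $2\eta c+\mathrm{tr}(AX)\leq2$. The two possibly nonzero eigenvalues of $X$ have sum $\eta|d|^2-1$ and product $-\eta(|d|^2-c^2)\leq0$. The sum of their absolute values is therefore $\sqrt{(1+\eta|d|^2)^2-4\eta c^2}$. By the Cauchy-Schwarz inequality and Eq.~(\ref{eq:eta}),
\[ 2\eta c+\mathrm{tr}(AX)\leq\sqrt\eta\cdot2\sqrt\eta\,c+\alpha\sqrt{(1+\eta)^2-4\eta c^2}\leq(1+\eta)\sqrt{\eta+\alpha^2}=2 . \]
The first inequality is tight for $|d|=1$ and $A=\alpha\,\mathrm{sign}X$. The second is tight when $2c=(1+\eta)/\sqrt{\eta+\alpha^2}$, that is, when $c=(1+\eta)^2/4$. $\square$

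\textbf{Lemma 2}

Suppose that $z=z(\lambda)$ satisfies $|z|\leq1$. Then $G(z)\geq|z|^2\eta\,G^*$. If $\lambda=0$, then $G(z)=G^*$.

\textbf{Proof}

If $\lambda=0$, then $\varphi(z)$ maximizes $f$ by Eq.~(\ref{eq:fixed}). In general, write $z=se$ with $s=|z|$, and let $\delta^*$ maximize $G$. Lemma 1 with $A=\ip{e}{\Gamma(\cdot,\cdot)}$ and $d=\delta^*$ gives
\[ s^2\eta\ip{e}{\varphi(\delta^*)}\leq s^2+\tfrac12s^2A(e,e)\leq s+\tfrac12A(z,z)=\ip{e}{\varphi(z)} . \]
By concavity and Eq.~(\ref{eq:fixed}),
\[ s^2\eta\,G^*\leq f\left(s^2\eta\,\varphi(\delta^*)\right)\leq G(z)+\lambda\ip{z}{s^2\eta\,\varphi(\delta^*)-\varphi(z)}\leq G(z). \quad\square \]

We can now state the main result.

\textbf{Theorem 1}

(a) For $0<\epsilon<1$, Algorithm 1 with $\tau=\epsilon/8$ guarantees the fraction $\eta(\alpha)-\epsilon$. It makes at most $C_1\log(2\chi)$ queries, where $C_1$ depends only on $\alpha$ and $\epsilon$.

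(b) For all $N\geq2$, $q\geq0$ and $\chi\geq1$,
\[ \Phi_N(q,\chi,\alpha)\leq\eta(\alpha)+2\sqrt{\frac{2q+1}{N-1}} . \]

\textbf{Proof}

(a) The eigenvalues of $B_\lambda$ lie between $1/(1+\lambda)$ and $\chi^2/(1+\lambda)$, so
\begin{equation}
  \label{eq:range}
  \frac{|y|-1/2}{1+\lambda}\leq|z(\lambda)|\leq\chi^2\,\frac{|y|+1/2}{1+\lambda}.
\end{equation}
For $\mu>\lambda$ we have $F_\mu(z(\lambda))-z(\lambda)=-(\mu-\lambda)(H+\mu)^{-1}z(\lambda)$. Since $F_\mu$ is a contraction, consecutive damping values $\lambda<\mu$ in the algorithm satisfy
\begin{equation}
  \label{eq:slow}
  |z(\mu)-z(\lambda)|\leq\frac{\mu-\lambda}{(1+\mu)(1-\alpha)}|z(\lambda)|\leq\tau|z(\lambda)| .
\end{equation}

By Eq.~(\ref{eq:rate}), the loop stops only if $|z(\lambda)|\leq1$, and it continues only if $|z(\lambda)|>(1-\alpha^k)/(1+\alpha^k)\geq1-\tau$. The upper bound in Eq.~(\ref{eq:range}) starts at no more than $2\chi^2$ and falls geometrically. This proves the bound on the number of queries.

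Let $\lambda$ be the final damping and $z=z(\lambda)$. If the damping was ever raised, then $|z|\geq(1-\tau)^2$ by Eq.~(\ref{eq:slow}). If not, then either $\lambda=0$, or $|z|\geq1$ by Eq.~(\ref{eq:range}). In each case Lemma 2 gives $G(z)\geq(1-4\tau)\eta\,G^*$.

It remains to compare $z$ with the output $\delta$. By Eqs.~(\ref{eq:lip}) and (\ref{eq:rate}), $|\varphi(\delta)-\varphi(z)|\leq2\tau|z|/\chi$. Since $|\varphi(z)-z|\leq|z|/2$, Eqs.~(\ref{eq:identities}) and (\ref{eq:fixed}) give $G(z)\geq(\lambda/2+1/8)|z|^2$, and then
\begin{equation}
  \label{eq:finish}
  G(\delta)\geq G(z)-(2\tau\lambda+2\tau^2)|z|^2\geq(1-4\tau)G(z).
\end{equation}
Hence $G(\delta)\geq(\eta-8\tau)G^*$.

(b) We may assume that $2q+1\leq N-1$, since $\Phi_N\leq1$. Fix a unit vector $e$, and let $w$ be uniform on the unit sphere of $e^\perp$. Put $c=(1+\eta)^2/4$ and $d=ce+\sqrt{1-c^2}\,w$. Let $A$ be the form that gives equality in Lemma 1. For large $R>0$, consider the admissible instance
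\begin{equation}
  \label{eq:hard1}
  J=I,\qquad r=-Re,\qquad K(u,v)=A(u,v)\,e .
\end{equation}
The form $A$ is supported on the span of $e$ and $w$, and its matrix in this basis does not depend on $w$. In particular $m=1+\frac12A(e,e)\geq\frac12$ is a constant. We have $G(\delta)=R\ip{e}{\varphi(\delta)}-\frac12|\varphi(\delta)|^2$, so
\[ G^*\geq G(d)\geq Rm/\eta-9/8 . \]

Let $\delta$ be the output, and put $t=\ip{e}{\delta}$ and $s=\ip{w}{\delta}$. Applying Eq.~(\ref{eq:lip}) to $te+sw$ and $te$ gives
\[ \ip{e}{\varphi(\delta)}\leq t+\tfrac12t^2A(e,e)+|s|\leq m+|s|, \]
because $t+\frac12t^2A(e,e)$ is increasing on $[-1,1]$.

A query depends on $w$ only through $\ip{w}{u}$ and $\ip{w}{v}$. Project the $2q$ query vectors and then $\delta$ onto $e^\perp$, and orthonormalize them in order, substituting a new direction whenever a vector depends on earlier ones. This gives $p_1,\dots,p_{2q+1}$, where $p_j$ is determined by the numbers $\ip{w}{p_i}$ with $i<j$. Given those numbers, the rest of $w$ is uniform on a sphere in the remaining directions. The coordinates $\ip{w}{p_j}$ thus have the same joint law as in a fixed orthonormal system, and $\E s^2\leq(2q+1)/(N-1)$.

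A guaranteed fraction $\rho\geq0$ must satisfy $\rho(Rm/\eta-9/8)\leq R(m+\E|s|)$. Inserting the bound on $\E s^2$ and letting $R\rightarrow\infty$ proves (b). $\square$

For fixed $\alpha$, the theorem shows that $\Phi_N\rightarrow\eta(\alpha)$ whenever $q/\log(2\chi)\rightarrow\infty$ and $q/N\rightarrow0$. Over this whole range, additional queries bring no gain in the limit.

\section{Corrections of finite order}
\label{sec:finite}

In practice only a few corrections are computed, and the conditioning then matters. Define
\[ Z=\min\left\{1,\ \left(\chi\,\alpha^{q+1}\right)^{-2/(2q+3)}\right\}. \]

\textbf{Theorem 2}

If $q\geq0$ and $N\geq4q+6$, then
\[ Z/20\leq\Phi_N(q,\chi,\alpha)\leq23\,Z . \]
For every $N$, the iterate $z_{q+1}$ of Eq.~(\ref{eq:iter}) guarantees the fraction $Z/20$, with a damping that is chosen before any query.

\textbf{Proof}

We begin with the guarantee. Let $x_1$ maximize $f$ on the unit ball. Then $\ip{\nabla f(x_1)}{x_1}\geq0$, so $f_1\geq|x_1|^2/2$ by Eq.~(\ref{eq:identities}). Put $h=Z/4$, and choose $\lambda$ so that $v=B_\lambda y$ has length $h|x_1|$. Then $\nabla f(v)=\lambda v$, and $v$ maximizes $f$ on the ball of that radius. Therefore
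\begin{equation}
  \label{eq:fv}
  f(v)\geq\lambda|v|^2,\qquad f(v)\geq hf_1\geq\frac{|v|^2}{2h}.
\end{equation}

Write $\gamma_k=\frac12\Gamma(z_k,z_k)$. Since $|v|\leq1/4$, induction gives $|z_k|\leq2|v|$, $|\gamma_k|\leq|v|/2$ and $z_{k+1}=v-B_\lambda\gamma_k$. We have $|\gamma_1-\gamma_0|\leq\alpha|v|^2/2$. By Eq.~(\ref{eq:lip}), each later difference is at most $2\alpha|v|$ times the one before. Hence
\[ \varphi(z_{q+1})=v+\zeta'+\zeta'',\qquad\zeta'=(I-B_\lambda)\gamma_q,\qquad\zeta''=\gamma_{q+1}-\gamma_q, \]
where $|\zeta'|\leq|v|/2$ and $|\zeta''|\leq\frac14|v|(2\alpha h)^{q+1}\leq|v|/8$.

If $\sigma$ runs over the singular values of $J$, those of $J(I-B_\lambda)$ are $\lambda\sigma/(\sigma^2+\lambda)\leq\sqrt\lambda/2$. Thus $|J\zeta'|^2\leq\lambda|v|^2/16$. Our choice of $h$ gives $\chi^2h(2\alpha h)^{2q+2}\leq1/16$, so $|J\zeta''|^2\leq|v|^2/(256h)$. Combining Eqs.~(\ref{eq:identities}), (\ref{eq:fv}) and (\ref{eq:f1}),
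\[ G(z_{q+1})\geq\left(1-\frac12-\frac18-\frac1{16}-\frac1{128}\right)f(v)\geq\frac{39}{128}\cdot\frac Z4\cdot\frac23\,G^*\geq\frac Z{20}\,G^* . \]

For the converse, fix a unit vector $e$, let $U$ be a uniformly random orthogonal matrix, and take
\[ J=ee^T+\chi(I-ee^T),\qquad r=-e,\qquad\Gamma(u,v)=\frac\alpha2\,U\left(\ip{e}{u}v+\ip{e}{v}u\right). \]
This instance is admissible, and $G^*\geq f(e/2)=3/8$. Each query is determined by the product of $U$ with one known vector. Orthonormalize these $q$ vectors and then the output $\delta$, substituting new directions as before. We obtain $p_1,\dots,p_{q+1}$, where $p_i$ is determined by $Up_1,\dots,Up_{i-1}$, and $\delta=\sum_ic_ip_i$. Let $b_i$ be the distance from $Up_i$ to
\[ V_i=\mathrm{span}\{e,p_1,\dots,p_i,Up_1,\dots,Up_{i-1}\}. \]
Given the past, $Up_i$ is uniform on the unit sphere of a space of dimension $N-i+1$. That space contains $V_i^\perp$, which has dimension $\ell\geq N-2i$. The first inverse moment of the beta distribution gives, conditionally on the past,
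\begin{equation}
  \label{eq:beta}
  \E\,b_i^{-2}=\frac{N-i-1}{\ell-2}\leq\frac{N-2}{N-2q-4}\leq2 .
\end{equation}

Put $t=\ip{e}{\delta}$ and $\gamma=\alpha t/2$, so that $\varphi(\delta)=(I+\gamma U)\delta$. Let $E$ be the length of the part of $\varphi(\delta)$ orthogonal to $e$. Then
\begin{equation}
  \label{eq:gain}
  G(\delta)\leq\tfrac32|t|-\tfrac12\chi^2E^2 .
\end{equation}
Suppose that $G(\delta)>0$, so that $t\neq0$. Take the inner product of $\varphi(\delta)$ with the unit vector along the part of $Up_i$ orthogonal to $V_i$. The result is at most $E$ in absolute value, and the terms $p_j$ with $j\leq i$ and $Up_j$ with $j<i$ do not contribute. It follows that
\[ |\gamma|\,b_i\,|c_i|\leq S_{i+1},\qquad\textrm{where}\quad S_i=E+\tfrac32\sum_{j\geq i}|c_j| . \]
As $|\gamma|b_i\leq1/2$, this gives $S_i\leq2S_{i+1}/(|\gamma|b_i)$. Now $S_1\geq|t|$ and $S_{q+2}=E$. Writing $b$ for the geometric mean of $b_1,\dots,b_{q+1}$, we find
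\[ E\geq|t|\left(\alpha b|t|/4\right)^{q+1}. \]
Positivity in Eq.~(\ref{eq:gain}) then forces $(\chi\alpha^{q+1})^2|t|^{2q+3}\leq3(4/b)^{2q+2}$. Together with $|t|\leq1$, this gives $|t|\leq4Z/b$. In all cases, therefore, $\max\{G(\delta),0\}\leq6Z/b$. The inequality of arithmetic and geometric means and Eq.~(\ref{eq:beta}) give $\E\,b^{-1}\leq\sqrt2$. The guaranteed fraction is at most $16\sqrt2\,Z\leq23Z$. $\square$

Taking $q=1$, we see that for $N\geq10$ no other use of one directional derivative improves the worst case of suitably damped geodesic acceleration by more than an absolute factor. Moreover, a fixed positive fraction requires $q$ of order at least $\min(N,\log\chi)$ when both are large. The logarithm in Theorem 1 is therefore necessary in high dimension.

\section{Accurate solution of the subproblem}
\label{sec:accurate}

With $N$ queries one can form the matrix $\Gamma(\delta,\cdot)$ and restore the discarded term. Whether a bounded number of such matrices is enough depends on $\alpha$. For $\alpha\leq1/2$ the set $\Omega$ is convex, which is Polyak's convexity principle\cite{Polyak2001,Dymarsky2014}. We need it in an algorithmic form.

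\textbf{Lemma 3}

Let $\alpha\leq1/2$ and $0<\tau\leq1/4$. Given $x$, one can use $N+O(\log(1/\tau))$ queries either to certify that $x$ is within $2\tau$ of $\Omega$, or to find a half-space that contains $\Omega$ and is at distance at least $\tau/6$ from $x$. In particular, $\Omega$ is convex.

\textbf{Proof}

Starting from $z=x$, iterate $z\mapsto x-\frac12\Gamma(\Pi z,\Pi z)$ until the next move would be at most $\tau/6$. The first move is at most $1/4$, so this takes $O(\log(1/\tau))$ queries. With $\delta=\Pi z$ and $\mu=\max(|z|-1,0)$, we have $|x-\varphi(\delta)-\mu\delta|\leq\tau/6$. If $\mu<\tau$, the first alternative holds.

Otherwise $|\delta|=1$. Use $N$ queries to solve $(I+\Gamma(\delta,\cdot))^Tp=\delta$. Then $2/3\leq|p|\leq2$ and $\ip{p}{\delta}\geq|p|^2/2\geq|p|/3$. For every $|d|\leq1$,
\[ \ip{p}{\varphi(d)-\varphi(\delta)}=\ip{\delta}{d-\delta}+\tfrac12\ip{p}{\Gamma(d-\delta,d-\delta)}\leq\tfrac12(\alpha|p|-1)|d-\delta|^2\leq0 . \]
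On the other hand, $\ip{p}{x-\varphi(\delta)}\geq|p|(\mu/3-\tau/6)\geq|p|\tau/6$. This is the second alternative. Since $\tau$ can be arbitrarily small, every point outside the compact set $\Omega$ is separated from it by a hyperplane. $\square$

\textbf{Theorem 3}

If $\alpha\leq1/2$ and $0<\epsilon<1$, a deterministic method guarantees the fraction $1-\epsilon$ with at most $C_2(N+\log\chi)$ queries, where $C_2$ depends only on $\epsilon$.

\textbf{Proof}

Put $\tau=\epsilon/7$. If $|y|\leq1/2$, then $|z(0)|\leq1$. By Lemma 2 and Eq.~(\ref{eq:finish}), the last line of Algorithm 1 with $\lambda=0$ then suffices. Assume that $|y|>1/2$.

For each integer $1\leq j\leq2/\tau$, consider the known convex set $L_j=\{x:f(x)\geq j\tau f_1\}$. If it is nonempty, project the origin onto it and test the resulting point by Lemma 3. Whenever a half-space is returned, project onto that half-space, then onto $L_j$, and test again. Stop when a point is certified, or when more than $81/\tau^2$ half-spaces have been returned.

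If $j\tau f_1\leq G^*$ and $\delta^*$ is optimal, then $\varphi(\delta^*)$ lies in $L_j$ and in every half-space. The squared distance to it starts at no more than $9/4$ and falls by at least $\tau^2/36$ in each round, so some point is certified. By Eq.~(\ref{eq:f1}), the best certified point $x$ has $f(x)\geq(1-2\tau)G^*$. Since $\Omega$ is convex and contains the ball of radius $1/2$, the point $x'=x/(1+4\tau)$ lies in $\Omega$. It satisfies $f(x')\geq(1-6\tau)G^*$.

Finally, $k$ iterations of $z\mapsto x'-\frac12\Gamma(\Pi z,\Pi z)$ from the origin give a step $\delta=\Pi z$ with $|\varphi(\delta)-x'|\leq2^{1-k}$. We have $G^*\geq f(y/(2|y|))\geq|y|/4$. On the ball of radius $3/2$, therefore, $|\nabla f|\leq4\chi^2|y|\leq16\chi^2G^*$. Thus $k=O(\log(\chi/\tau))$ makes the further loss at most $\tau G^*$. $\square$

For $\alpha>1/2$ the subproblem can have a whole sphere of solutions. A random perturbation can then favor a direction on that sphere which is very hard to find. The next lemma is a query bound of the kind studied for tensor principal component analysis\cite{TensorPCA}. We give a short proof of the variant we need, using a truncated likelihood ratio in the manner of Simchowitz, El Alaoui and Recht\cite{Simchowitz2018}.

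\textbf{Lemma 4}

Fix $\nu,\tau\in(0,1)$. Let $w$ and $w'$ be uniform unit vectors in $\mathbf{R}^n$. Let $W_1,\dots,W_n$ be standard Gaussian elements of the space of symmetric $n\times n$ matrices with the Frobenius inner product. Suppose that all of these are independent, and for symmetric $S$ define
\[ T(S)=\ip{S}{ww^T}\,w'+\frac{\nu}{\sqrt n}\left(\ip{W_k}{S}\right)_{k=1}^n . \]
There is $c>0$, depending only on $\nu$ and $\tau$, such that the following holds for all large $n$. If a vector $x$ with $|x|\leq1$ is computed from at most $cn^2$ adaptive evaluations of $T$, then $|\ip{w}{x}|\leq\tau$ with probability at least $1-\tau$.

\textbf{Proof}

Put $\beta=\min(\tau^2,\nu^2/4)$ and $c=\beta^2/32$. Append $xx^T$ to the list of evaluations and orthonormalize, obtaining $S_1,\dots,S_m$ with $m\leq cn^2+1$. Let $s_i=\ip{S_i}{ww^T}$. If $|\ip{w}{x}|>\tau$, then the event $\mathcal{A}=\{\sum_is_i^2>\beta^2\}$ occurs. After rescaling, the $i$th answer is $(\sqrt n/\nu)s_iw'$ plus a fresh standard Gaussian vector.

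Modify the experiment by removing the mean from the $i$th answer whenever $\sum_{j\leq i}s_j^2>\beta^2$. This does not change the probability of $\mathcal{A}$, because $S_i$ depends only on earlier answers. Let $P_0$ be the law under which all answers are pure noise, independent of $w$. For fixed $w$, let $\Lambda_{w'}$ be the likelihood ratio of the modified answers with respect to $P_0$, and let $\Lambda$ be its average over $w'$.

For two unit vectors $w'$ and $w''$, the product $\Lambda_{w'}\Lambda_{w''}$ is the likelihood ratio for the sum of the two means, multiplied by $\exp(n\nu^{-2}\ip{w'}{w''}\sum s_i^2)$. This sum runs over the answers whose mean was kept, so it is at most $\beta^2$. Independent uniform unit vectors satisfy $\E\exp(t\ip{w'}{w''})\leq\exp(t^2/(2n))$. Hence
\[ \E_0\Lambda^2\leq\E\exp\left(n\nu^{-2}\beta^2|\ip{w'}{w''}|\right)\leq2\exp\left(n\nu^{-4}\beta^4/2\right)\leq2\exp\left(n\beta^2/32\right). \]

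Under $P_0$ the matrices $S_i$ are independent of $w$, and we condition on them. The function $Q(w)=(\sum_is_i^2)^{1/2}$ is $\sqrt2$-Lipschitz on the sphere. Since $\sum_i(\mathrm{tr}\,S_i)^2\leq n$,
\[ \E\,Q^2=\sum_i\frac{(\mathrm{tr}\,S_i)^2+2}{n(n+2)}\leq\frac{n+2m}{n^2}\leq\frac{\beta^2}{8} \]
for large $n$. The median of $Q$ is thus at most $\beta/2$. L\'evy's inequality\cite{Milman1986} states that an $L$-Lipschitz function on the unit sphere of $\mathbf{R}^n$ exceeds its median by more than $t$ with probability at most $\exp(-(n-2)t^2/(2L^2))$. Therefore $P_0(\mathcal{A})\leq\exp(-(n-2)\beta^2/16)$. By the Cauchy-Schwarz inequality,
\[ P(\mathcal{A})^2\leq2\exp\left(n\beta^2/32-(n-2)\beta^2/16\right), \]
which tends to zero. $\square$

\textbf{Theorem 4}

If $1/2<\alpha<1$, there is $c>0$, depending only on $\alpha$, such that $\Phi_N(q,\chi,\alpha)\leq1-c$ whenever $N\geq1/c$ and $q\leq cN^2$. This holds for every $\chi\geq1$.

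\textbf{Proof}

Fix $a\in(1/2,\alpha)$, and put $b=\frac12\sqrt{\alpha^2-a^2}$ and $R=8a/(2a-1)^2$. Write $N=n+1$ and $\delta=(t,x)$ with $x\in\mathbf{R}^n$. Take $T$ from Lemma 4 with $\nu=\tau/16$, where $\tau$ is chosen below, and set
\[ J=I,\qquad r=(-R,0),\qquad K(\delta,\delta)=\left(a(|x|^2-t^2),\ b\,T(xx^T)\right). \]
Each query is determined by one evaluation of $T$.

For unit vectors $p,u,v$, the Gaussian variable $\sum_kp_k\,u^TW_kv$ has variance at most one. Its supremum is at most four times its maximum over triples from a $1/4$-net of the sphere, and such a net needs at most $9^n$ points. The supremum therefore exceeds $16\sqrt n$ with probability at most $9^{3n}e^{-8n}\leq e^{-n}$. Outside this event we say that the noise is small. In that case the noise term in $T(xx^T)$ has length at most $\tau|x|^2$. Then $|T(xx^T)|\leq2|x|^2$, and the instance is admissible because $a^2+4b^2=\alpha^2$.

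With $\psi=t+\frac a2(|x|^2-t^2)$, we have
\begin{equation}
  \label{eq:split}
  G=G_0-\frac b2\ip{x}{T(xx^T)}-\frac{b^2}8|T(xx^T)|^2,\qquad G_0=R\psi-\tfrac12\psi^2-\tfrac12|x|^2 .
\end{equation}
As a function of the vector $T(xx^T)$ in the ball of radius $2$, $G$ is $1$-Lipschitz. The function $G_0$ depends only on $t$ and $|x|$, so its maximum $G_0^*$ on the unit ball does not depend on $n$.

When $x=0$ we have $G_0\leq R(1-a/2)$. Because $a>1/2$, we may instead take $t=1/(2a)$ and $|x|^2=1-t^2$. There
\[ \psi=1-\frac a2+\frac{(2a-1)^2}{4a},\qquad G_0\geq R\left(1-\frac a2\right)+2-\frac98-\frac12 . \]
Thus $G_0^*>0$, and it is attained on a sphere $t=t^*$, $|x|=\xi$, where $\xi>0$ depends only on $a$. We choose $\tau=b\xi^3/32$.

Changing the sign of $w$ does not change $T$, so suppose that $\ip{w}{w'}\geq0$. At $x=-\xi(w+w')/|w+w'|$ we have $\ip{w}{x}=\ip{w'}{x}=-s$, with $\xi/\sqrt2\leq s\leq1$. Without the noise, the two terms involving $T$ in Eq.~(\ref{eq:split}) would contribute $bs^3/2-b^2s^4/8\geq b\xi^3/8=4\tau$. When the noise is small, therefore, $G^*\geq G_0^*+3\tau$.

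If the noise is small and the output has $|\ip{w}{x}|\leq\tau$, then $|T(xx^T)|\leq2\tau$ and $G\leq G_0^*+2\tau$. By Lemma 4, if $n$ is large and $q/n^2$ is small, this has probability at least $1/2$ conditionally on small noise. The guaranteed fraction is then at most $1-\tau/(2G_0^*+6\tau)$. Taking $c$ small enough completes the proof. $\square$

Of course $N(N+1)/2$ queries determine $K$, and so solve the subproblem exactly. For fixed $\alpha$ and a fixed target fraction $\rho$, and for large $N\geq\log\chi$, the least number of queries is as follows.

\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Target & Ratio & Queries \\
\hline
$0<\rho<\eta(\alpha)$ & $0<\alpha<1$ & $\Theta(\log\chi)$, for large $\chi$ \\
$\eta(\alpha)<\rho<1$ & $0<\alpha\leq1/2$ & $\Theta(N)$ \\
$1-c(\alpha)<\rho\leq1$ & $1/2<\alpha<1$ & $\Theta(N^2)$ \\
\hline
\end{tabular}
\end{center}

\section{Role of the curvature and relation to other work}
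\label{sec:relation}

Each hard instance above is a square quadratic model whose Jacobian is invertible throughout the trust region. Its second order expansion is exact, and its model manifold is flat over the whole region. The obstructions are thus due entirely to the parameterization. Theorem 1 shows that flatness of the model manifold does not make the discarded term negligible, since in the worst case it accounts for the fraction $1-\eta$ of the decrease. This is consistent with reference \cite{Transtrum2012}, where the derivation appeals to the curvature of the damped model graph. In Eq.~(\ref{eq:hard1}) the damping is of order $R$, and the matrix $I-J(J^TJ+\lambda)^{-1}J^T$ that multiplies $K$ in that derivation is close to the identity.

Our guarantees extend to nonzero curvature with an additive error. Suppose that $K=J\Gamma+K^\perp$, where $K^\perp$ is normal to the range of $J$ and $|K^\perp(u,u)|\leq\kappa|u|^2$. This changes $G$ by at most $|r|\kappa/2+\kappa^2/8$. Our algorithms use only $J^TK$, so each guarantee becomes $G(\delta)\geq\rho\,G^*-|r|\kappa-\kappa^2/4$.

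The lower bounds depend on how derivatives are charged. We have used the accounting of reference \cite{Transtrum2012}, which suits finite differences and forward differentiation. A transposed product $K(u,\cdot)^Tp$ is not a single query here, although reverse differentiation can supply it cheaply. The bounds therefore apply to the higher order corrections of Brooks\cite{Brooks2023} and to methods that reuse one Jacobian for several residual evaluations\cite{Fan2012}, provided the step is confined to the trust region. They do not limit methods with cheap transposed products. The recursion of Liu and Zhang\cite{Liu2026}, which follows $J^T$ along the path, involves such products.

Brooks measured iteration counts in a narrow valley and found exponents $0.660$, $0.392$, $0.265$ and $0.203$ in the anisotropy for orders one to four. These may be compared with the exponents $2/3$, $2/5$, $2/7$ and $2/9$ of Theorem 2, although a worst case bound for one step does not determine the length of a run. Yudin and Gasnikov\cite{Yudin2026} bound the number of Jacobians over a whole run for methods of Gauss-Newton type, and Castro Mar\'in\cite{Castro2026} bounds the local order of convergence for a given number of evaluations. Gould, Rees and Scott\cite{Gould2019} analyze an outer iteration built on a regularized form of Eq.~(\ref{eq:sub}). Measuring a step by its fraction of the optimal decrease is standard, as in Yuan's theorem that truncated conjugate gradients obtain one half on a strictly convex quadratic model\cite{Yuan2000}. We know of no earlier determination of the best fraction for Eq.~(\ref{eq:sub}).

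Several of our tools are borrowed. Equation (\ref{eq:iter}) is a damped chord iteration. The hidden chain of directions in Theorem 2 descends from Nemirovsky's bounds for linear equations\cite{Nemirovsky1992}. Randomized bounds for linear systems appear in references \cite{Derezinski2026,Shamir2026}, and bounds for fixed points in reference \cite{Jang2026}. The convexity behind Theorem 3 is due to Polyak, and query bounds for spiked tensors are developed much further in reference \cite{TensorPCA}. What Theorem 4 adds is that the quadratic cost sets in as soon as Polyak's condition fails, for flat models with $J=I$.

\section{Conclusion}
\label{sec:conclusion}

We have determined how far geodesic acceleration can be improved as a solver for its own subproblem, for flat models that pass the ratio test with $\alpha<1$ in every direction. In high dimension, iterating the correction is optimal up to an absolute constant at each order. Its limit guarantees the fraction $\eta(\alpha)$, and any larger guarantee costs a constant multiple of a Jacobian. An accurate solution costs a number of Jacobians independent of $N$ when $\alpha\leq1/2$, and a constant part of the whole second derivative array when $\alpha>1/2$. The constant $c(\alpha)$ in Theorem 4 is small, and for $\alpha>1/2$ we have not found the exact fraction that $o(N^2)$ queries can guarantee.

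\begin{thebibliography}{99}

\bibitem{More1978} J.~J.~Mor\'e, The Levenberg-Marquardt algorithm: implementation and theory, Lecture Notes in Mathematics \textbf{630}, 105 (1978).

\bibitem{Transtrum2010} M.~K.~Transtrum, B.~B.~Machta and J.~P.~Sethna, Phys.\ Rev.\ Lett.\ \textbf{104}, 060201 (2010).

\bibitem{Transtrum2011} M.~K.~Transtrum, B.~B.~Machta and J.~P.~Sethna, Phys.\ Rev.\ E \textbf{83}, 036701 (2011).

\bibitem{Transtrum2012} M.~K.~Transtrum and J.~P.~Sethna, Geodesic acceleration and the small-curvature approximation for nonlinear least squares, arXiv:1207.4999.

\bibitem{Polyak2001} B.~T.~Polyak, Convexity of nonlinear image of a small ball with applications to optimization, Set-Valued Anal.\ \textbf{9}, 159 (2001).

\bibitem{Dymarsky2014} A.~Dymarsky, Convexity of a small ball under quadratic map, arXiv:1410.1553.

\bibitem{TensorPCA} Optimal observation time and query complexity for spherical tensor PCA, arXiv:2612.43030.

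\bibitem{Simchowitz2018} M.~Simchowitz, A.~El Alaoui and B.~Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, arXiv:1804.01221.

\bibitem{Milman1986} V.~D.~Milman and G.~Schechtman, \emph{Asymptotic Theory of Finite Dimensional Normed Spaces} (Springer, 1986).

\bibitem{Brooks2023} S.~J.~Brooks, Higher-order corrections to optimisers based on Newton's method, arXiv:2307.03820.

\bibitem{Fan2012} J.~Fan, The modified Levenberg-Marquardt method for nonlinear equations with cubic convergence, Math.\ Comp.\ \textbf{81}, 447 (2012).

\bibitem{Liu2026} J.~Liu and D.~H.~Zhang, Higher-order geometric updates for Levenberg-Marquardt method via Riemann normal coordinates, arXiv:2607.07623.

\bibitem{Yudin2026} N.~Yudin and A.~Gasnikov, Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems, arXiv:2612.00355.

\bibitem{Castro2026} R.~A.~Castro Mar\'in, Proof of the Cordero-Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations, arXiv:2611.08801.

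\bibitem{Gould2019} N.~I.~M.~Gould, T.~Rees and J.~A.~Scott, Convergence and evaluation-complexity analysis of a regularized tensor-Newton method for solving nonlinear least-squares problems, Comput.\ Optim.\ Appl.\ \textbf{73}, 1 (2019).

\bibitem{Yuan2000} Y.~Yuan, On the truncated conjugate gradient method, Math.\ Program.\ \textbf{87}, 561 (2000).

\bibitem{Nemirovsky1992} A.~S.~Nemirovsky, Information-based complexity of linear operator equations, J.\ Complexity \textbf{8}, 153 (1992).

\bibitem{Derezinski2026} M.~Derezi\'nski, E.~N.~Epperly and R.~A.~Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.

\bibitem{Shamir2026} O.~Shamir, A simple complexity lower bound for solving $Ax=b$, arXiv:2609.10874.

\bibitem{Jang2026} U.~Jang and E.~K.~Ryu, Higher-order derivatives do not accelerate the computation of fixed points, arXiv:2607.05947.

\end{thebibliography}

\end{document}
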